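\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Exa}{Example}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Part}[2]{\par\medskip\noindent\underline{Part #1: \textit{#2}}\par\nopagebreak\noindent}
\def\refmark{\par\vskip 1.5mm\noindent\hangindent=20pt\hangafter=1}

\begin{document}

\hfill Claude. Autonomous unpublished manuscript

\begin{center}
{\LARGE\bf The Sharp Threshold for Estimating Various Treatment Effects with an Unknown Network of Confounders\par}
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

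In this paper, we study treatment effects defined by Hadamard differentiable functionals of the two counterfactual distributions. The propensity score is logistic in an unknown set of $k$ out of $p$ covariates and in an arbitrary network of pairwise interactions among them. Wu and Chen (2025) proved asymptotic normality in fixed dimension, after exact recovery of the network from a linear outcome model. We construct an estimator that needs neither recovery nor an outcome model and is asymptotically normal whenever $k^3\log p+k^2\log^2p=o(n)$. It is efficient when supplied with any consistent outcome estimate. Existing bounds for unknown confounders require $k^4=o(n)$. The new threshold is sharp: for $2\le k\le p^{1/3}$ and $k^2+k\log p\le n^{1-\varepsilon}$, the minimax rate is
\[
\frac1{\sqrt n}+\frac{k^{3/2}\sqrt{\log p}+k\log p}{n}.
\]
The upper bound is a case of a theorem for an arbitrary finite list of logistic models.

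\section{Introduction}

Many questions in causal inference compare one feature of two counterfactual distributions. Means give the average treatment effect (ATE), and quantiles give the quantile treatment effect (QTE, Firpo, 2007). Wu and Chen (2025) treated such effects together, by applying a statistical functional to inverse probability weighted (IPW) estimates of the two cumulative distribution functions (CDFs). Their propensity score is logistic in selected confounders and in a network of pairwise interactions. Their main result, Theorem 3.2, gives asymptotic normality for every Hadamard differentiable functional. It holds in fixed dimension, and it starts from exact recovery of the network by the lasso in a Gaussian linear outcome model.

When the dimension grows and weak effects are allowed, exact recovery is impossible, and several methods avoid it. Belloni et al.\ (2017) cover distributional effects when both the treatment and the outcome models are approximately sparse. Wang and Shah (2024) allow an arbitrary outcome regression for the ATE, provided the propensity score has $o(\sqrt n/\log p)$ nonzero coefficients; see also Liu et al.\ (2023). For general function classes, Gu et al.\ (2026) reduce the remainder to the squared estimation error of one correctly specified nuisance function. For a logistic model of dimension $d$ that is \emph{given in advance}, Su et al.\ (2023) showed that ordinary IPW needs $d^2\ll n$ and that a bias correction works for $d^{3/2}\ll n$; see also Lin et al.\ (2024). Corrections of higher order reach nearly linear dimension for smooth functionals on a given parameter space (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026).

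A network makes the problem different from both of these settings. With $k$ confounders there can be of order $k^2$ interactions, although the search for the confounders has entropy only $k\log p$. The remainders above for unknown confounders are then at least of order $k^2/n$, so they give root-$n$ inference only for $k\ll n^{1/4}$. The results for a given model do not allow for the search.

We show that the true threshold is $k^3\log p+k^2\log^2p\asymp n$. For $p$ polynomial in $n$, this is $k\asymp(n/\log n)^{1/3}$. More generally, suppose the propensity score lies in one of $M$ logistic models of dimension $d$, and let $L=\log(Mn)$. Our CDF estimators have remainder $\sqrt{(d+L)L}/n$ in place of the squared estimation error $(d+L)/n$. To our knowledge, this bound and the minimax rate for the network model are new, even for the ATE.

The construction draws on three known devices. Taylor expansions in independent estimates are used by Koltchinskii and Li (2023), in the spirit of Robins et al.\ (2008). Adjusting an outcome fit to remove first-order bias is the idea of Wang and Shah (2024), and it is a form of multiaccuracy (H\'ebert-Johnson et al., 2018; Kim et al., 2022). We make the adjustment by online exponential weights, as in Gupta et al.\ (2022) and Okoroafor et al.\ (2025). Finally, Juditsky and Nemirovski (2020) combine estimates for pairs of sets by a minimum and a maximum; related ideas appear in Cai and Low (2004) and Hansen et al.\ (2017). The main work is to give all correct pairs of models the same linear term, with a remainder that concentrates exponentially and costs only $\sqrt d$.

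Section~\ref{S2} sets up the model. Section~\ref{S3} presents the estimator and the theorems, and Section~\ref{S4} discusses their limits. All proofs are in the Supporting Information that follows the references.

\section{Preliminaries and Model Setup}\label{S2}

\subsection{Causal Effects and Propensity Score}

We observe $n$ independent copies of $(Y,A,\X)$, where $A\in\{0,1\}$ is the treatment and $\X\in\mathbb R^p$. The potential outcome $Y^{(a)}$ has CDF $F^{(a)}$ and conditional CDF $\mu^{(a)}_y(\X)=P(Y^{(a)}\le y\mid\X)$. For a functional $T$, the target is
\[
\vartheta=T(F^{(1)})-T(F^{(0)}).
\]
Let $\pi(\X)=P(A=1\mid\X)$ and $\expit(z)=1/(1+e^{-z})$. We write $Pg$ and $\|g\|_q$ for the mean and the $L^q$ norm of $g$ at a new observation, with all estimated quantities held fixed.

Let $H_1,\dots,H_M$ be known linear spaces of functions of $\X$. Each contains the constants and has dimension at most $d$. Put $H_{jl}=H_j+H_l$ and $L=\log(Mn)$. We assume the following.
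\begin{itemize}
\item[(C1)] $Y=AY^{(1)}+(1-A)Y^{(0)}$, and $A$ is independent of $(Y^{(1)},Y^{(0)})$ given $\X$.
\item[(C2)] $\pi=\expit(f_*)$, where $f_*\in H_{j_*}$ for an unknown $j_*$, and $|f_*(\X)|\le B$ almost surely for a known $B$.
\item[(C3)] $\|h\|_q\le\kappa q\|h\|_2<\infty$ for all $q\ge2$, all $j,l$ and all $h\in H_{jl}$.
\end{itemize}
The constants $B$ and $\kappa$ are fixed. The spaces and the distribution may change with $n$, and the law of $\X$ is unknown. There is no condition on $\mu^{(a)}_y$, on the smallest nonzero coefficient, or on the angles between the spaces.

\subsection{Network Structure in Covariates}

In the \emph{network model}, there is an unknown $V\subset\{1,\dots,p\}$ with $|V|=k\ge2$ such that
\begin{equation}\label{net}
\logit\pi(\boldsymbol x)=\eta_0+\sum_{r\in V}\eta_rx_r+\sum_{r,s\in V,\ r<s}\eta_{rs}x_rx_s .
\end{equation}
Any coefficient may vanish, so the network is arbitrary and $k$ is only an upper bound. This is the propensity model of Wu and Chen (2025), with $V$ containing every covariate that has a main effect or an interaction. Taking one space for each $V$ gives
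\begin{equation}\label{dL}
d\le k^2,\qquad L\le k\log p+\log n .
\end{equation}
Condition (C3) is automatic for a fixed distribution of bounded covariates, since all norms on a finite-dimensional space are equivalent. Lemma~\ref{design} verifies it, with $\kappa$ free of $k$ and $p$, for Ising models under Dobrushin's condition on any graph. It also covers all laws with a bounded density relative to a Gaussian law.

\section{Methodology}\label{S3}

Fix $\varepsilon\in(0,1)$ and put $K=\lceil5/\varepsilon\rceil$. Choose an integer $N\le n/2$ and a number $\lambda$ such that
\begin{equation}\label{tune}
d+L\le N^{1-\varepsilon},\qquad \rho\le\lambda\le1,\qquad\text{where }\ \rho=\sqrt{(d+L)/N},
\end{equation}
and put $b=\sqrt{L/N}$. The first $N$ observations form the training sample. Cut it into $K^{K+1}+2$ blocks of size $N_0=\lfloor N/(K^{K+1}+2)\rfloor$. Let $\Pn$ be the average over the other $n-N$ observations.

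We describe the estimator of $F=F^{(1)}$ and drop the superscript. For $F^{(0)}$, replace $A$ by $1-A$ and $f_*$ by $-f_*$. Write $u_*=e^{-f_*}$, so that $1/\pi=1+u_*$ and $\pi u_*=1-\pi$.

\subsection{Initial Estimates for Pairs of Models}

Let $\mathbb P_1$ be the average over the first block. From this block take any estimate $\wt\mu_y(\boldsymbol x)\in[0,1]$ of $\mu_y(\boldsymbol x)$, and put $\mathcal E=\sup_y\|\wt\mu_y-\mu_y\|_2^2\le1$. The estimate may be inconsistent; for instance, it may ignore $\boldsymbol x$.

Let $y_1<\dots<y_{R+1}$ be the distinct outcomes of the treated units in this block, and let $\mathcal G=\{-\infty,y_1,\dots,y_R,\infty\}$. Define $[y]=y_r$ for $y_r\le y<y_{r+1}$, $[y]=-\infty$ for $y<y_1$, and $[y]=\infty$ for $y\ge y_{R+1}$.

For each unordered pair $\{j,l\}$, including $j=l$, we compute two objects on $H=H_{jl}$. The first is a minimum distance estimate $\wt f=\wt f_{jl}$ in the manner of Yatracos (1985). It minimizes
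\begin{equation}\label{pilot}
\sup_{h\in H}\big|\mathbb P_1[\{A-\expit(f)\}I(h>0)]\big|
\end{equation}
over $f\in H$, to within $1/N$. The second estimates $J(h,h')=P[(1-A)hh']$. It is any symmetric bilinear form $\wh J$ such that, for all $h\in H$,
\begin{equation}\label{gram}
Q(h)\le\wh J(h,h)\le(1+\rho^{1/5})Q(h),\qquad
Q(h)=\int_0^\infty\big\{\mathbb P_1[(1-A)I(h^2>s)]-\rho^{1/2}\big\}_+\,ds .
\end{equation}

\subsection{Estimation of Propensity Scores}

Fix a pair. For $v_1,\dots,v_K\in H$, let $U[v_1,\dots,v_K]$ be the function
\begin{equation}\label{taylor}
e^{-\wt f}\Big\{1+\sum_{m=1}^K\frac{(-1)^m}{m!}\,v_1\cdots v_m\Big\}
\end{equation}
truncated to $[0,2e^B]$. If the $v_i$ estimate $v_*=f_*-\wt f$, then $U$ estimates $u_*$.

We estimate $v_*$ by levels. The estimate of level $0$ is the zero function. An estimate of level $r+1$ uses $K$ estimates $v_1,\dots,v_K$ of level $r$, built on disjoint sets of blocks, and one new block with average $\mathbb P'$. It equals $v_1+z$, where $z\in H$ solves
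\begin{equation}\label{newton}
\wh J(z,h)=\mathbb P'\big[\{A\,U[v_1,\dots,v_K]-(1-A)\}h\big]\quad\text{for all }h\in H .
\end{equation}
Finally, set $\wh u_{jl}=U[v_1,\dots,v_K]$, with $K$ estimates of level $K$ built on disjoint sets of blocks. This takes $K+K^2+\dots+K^K\le K^{K+1}$ blocks, which we choose to avoid the first two. All pairs use the same blocks.

\subsection{Adjustment of the Outcome Estimate}

For each pair, take a $1/2$-net of the unit sphere of $\wh J$, in the norm of $\wh J$, with at most $5^{2d}$ points. Let $\mathcal W$ consist of the functions $\pm U[0,\dots,0]\,h$, over all pairs and all $h$ in their nets.

Process the observations $i=1,\dots,N_0$ of the second block in order. At step $i$, let $\alpha_i(w,r)$ be the probability weights on $\mathcal W\times\{1,\dots,R\}$ proportional to $\exp\{\rho\sum_{i'<i}\xi_{i'}(w,r)\}$, and define
\begin{align}
m^i(\boldsymbol x)&=\argmin_{0\le m_1\le\dots\le m_R\le1}\ \sum_{w,r}\alpha_i(w,r)\big[-w(\boldsymbol x)m_r+\lambda\{m_r-\wt\mu_{y_r}(\boldsymbol x)\}^2\big],\label{online}\\
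\xi_i(w,r)&=A_i\big[w(\X_i)\{I(Y_i\le y_r)-m^i_r(\X_i)\}+\lambda\{m^i_r(\X_i)-\wt\mu_{y_r}(\X_i)\}^2\big].\notag
\end{align}
The minimizer is unique by strict convexity. Put $\wh\mu_{y_r}=N_0^{-1}\sum_im^i_r$ for $r\le R$, and extend by $\wh\mu_{-\infty}=0$, $\wh\mu_\infty=1$ and $\wh\mu_y=\wh\mu_{[y]}$. If $R=0$, only the extension is needed. The result is one conditional CDF, shared by all pairs.

\subsection{Estimation of IPW-CDFs}

For $z\in\mathcal G$, form the augmented IPW estimates (Robins et al., 1994) and combine them:
\begin{equation}\label{minmax}
\wh F_{jl}(z)=\Pn\big[\wh\mu_z+A(1+\wh u_{jl})\{I(Y\le z)-\wh\mu_z\}\big],\qquad
\check F(z)=\min_j\max_l\wh F_{jl}(z).
\end{equation}
The final estimator is
\[
\wh F(y)=\min\Big\{1,\ \max_{z\in\mathcal G,\ z\le[y]}\check F(z)\Big\}.
\]
Since $\check F(-\infty)=0$ and $\check F(\infty)=1$, it is a proper CDF supported on observed outcomes. For every $T$ we set $\wh\vartheta=T(\wh F^{(1)})-T(\wh F^{(0)})$.

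\subsection{Theoretical Results}

Write $\pi^{(1)}=\pi$ and $\pi^{(0)}=1-\pi$, and define
\[
\wh\varphi^{(a)}_y=\wh\mu^{(a)}_y+\frac{I(A=a)}{\pi^{(a)}}\big\{I(Y\le y)-\wh\mu^{(a)}_y\big\}-F^{(a)}(y).
\]
This function contains the true propensity score, so $P\wh\varphi_y^{(a)}=0$. Let $\varphi_y^{(a)}$ be the same expression with $\mu^{(a)}_y$ in place of $\wh\mu_y^{(a)}$. The first theorem takes over the role that selection consistency plays in Wu and Chen (2025).

\begin{theorem}\label{T1}
Assume (C1)--(C3) and \eqref{tune}. There are $C$ and $n_0$, depending only on $(B,\kappa,\varepsilon)$, such that for $n\ge n_0$ and $a=0,1$, with probability at least $1-C/n$,
\begin{equation}\label{expansion}
\sup_y\big|\wh F^{(a)}(y)-F^{(a)}(y)-\Pn\wh\varphi^{(a)}_y\big|\le C\Big(\lambda\sqrt{L/N}+\sqrt{\lambda\log n/n}\Big).
\end{equation}
If $N=\lfloor n/2\rfloor$ and $\lambda=\rho$, then
\begin{equation}\label{risk}
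E\sup_y\big|\wh F^{(a)}(y)-F^{(a)}(y)\big|\le C\bigg\{\frac1{\sqrt n}+\frac{\sqrt{(d+L)L}}{n}\bigg\}.
\end{equation}
\end{theorem}

The gain has a simple source. Over all correct pairs, the estimates of $v_*$ have error $\rho$ in norm, but only $b$ in any direction fixed beforehand. The independence in \eqref{taylor} and the adjustment \eqref{online} make every remainder as small as $\rho b$, rather than $\rho^2$, when $\lambda=\rho$.

For the limit theorem, let $h\mapsto\int h\,d\nu_a$ be the Hadamard derivative of $T$ at $F^{(a)}$, and put
\[
\wh\psi=\int\wh\varphi^{(1)}_y\,\nu_1(dy)-\int\wh\varphi^{(0)}_y\,\nu_0(dy),\qquad \sigma_n^2=P\wh\psi^2 .
\]
Define $\psi$ in the same way from $\varphi^{(a)}_y$. It is the efficient influence function, and $\mathcal V_n=P\psi^2$ is the efficiency bound (Hahn, 1998; Firpo, 2007).

\begin{theorem}\label{T2}
Assume (C1)--(C3) and the regularity conditions (A1)--(A3) in Appendix~\ref{AppA}. Suppose that
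\[
d+L\le n^{1-2\varepsilon}\quad\text{and}\quad\omega_n=(d+L)L/n\to0 .
\]
Take $N=\lfloor n\max(\omega_n^{1/8},1/\log n)\rfloor$ and $\lambda=\rho n/N$. Then, as $n\to\infty$:
\begin{itemize}
\item[(i)] $\sqrt n(\wh\vartheta-\vartheta)/\sigma_n\overset{d}{\longrightarrow}\mathrm N(0,1)$, and $\mathcal V_n\le\sigma_n^2=O(1)$;
\item[(ii)] if $\mathcal E\to0$ in probability in both arms, at any rate, then $\sigma_n^2-\mathcal V_n\to0$ in probability and $\wh\vartheta-\vartheta=\Pn\psi+o_P(n^{-1/2})$;
\item[(iii)] the covariance functions $P[\wh\varphi^{(a)}_y\wh\varphi^{(a')}_{y'}]$ have estimates that are consistent uniformly in $(y,y')$.
\end{itemize}
In the network model \eqref{net}, the dimension conditions hold with $\varepsilon=1/8$ whenever
\begin{equation}\label{threshold}
k^3\log p+k^2\log^2p=o(n).
\end{equation}
\end{theorem}

The theorem also improves the variance in the setting of Wu and Chen (2025). Let $\phi_F$ be the influence curve of $T$, let $g_a=E\{\phi_{F^{(a)}}(Y^{(a)})\mid\X\}$, and put $g=g_1/\pi+g_0/(1-\pi)$. The IPW influence function with known $\pi$ is the orthogonal sum $\psi+(A-\pi)g$. Their variance, with logistic regressors $\X^*$, is therefore
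\[
\mathcal C-\mathcal B\mathcal A^{-1}\mathcal B^\top=\mathcal V_n+\min_{\boldsymbol\beta}P\big[\pi(1-\pi)(g-\boldsymbol\beta^\top\X^*)^2\big]\ge\mathcal V_n .
\]
For a fixed distribution, a nearest neighbour estimate $\wt\mu_y$ is $L^2$ consistent for each $y$ (Stone, 1977). Monotonicity in $y$ and continuity of $F^{(a)}$ then give $\mathcal E\to0$, so part (ii) attains $\mathcal V_n$.

We next show that \eqref{threshold} is sharp. Let $\mathcal P$ be the set of laws that satisfy (C1)--(C3) in the network model, with fixed $B\ge1$ and $\kappa\ge2$.

\begin{theorem}\label{T3}
Suppose $2\le k\le p^{1/3}$ and $k^2+k\log p\le n^{1-\varepsilon}$, and put
\[
r_n=\frac1{\sqrt n}+\frac{k^{3/2}\sqrt{\log p}+k\log p}{n}.
\]
The following hold for all large $n$, with constants free of $(n,k,p)$.
\begin{itemize}
\item[(i)] The estimator in \eqref{risk}, built with $\varepsilon/2$ in place of $\varepsilon$, satisfies
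\[
\sup_{P\in\mathcal P}E\sup_y|\wh F^{(a)}(y)-F^{(a)}(y)|\le Cr_n,\qquad a=0,1.
\]
\item[(ii)] Let $F$ be a continuous CDF at which $T$ is differentiable as in (A2), with $\int\phi_F^2\,dF>0$. There is $c>0$ such that every estimator $\wt\vartheta$ satisfies
\[
\sup_{P\in\mathcal P}P\big(|\wt\vartheta-\vartheta|\ge cr_n\big)\ge c .
\]
This remains true if the supremum is restricted to laws with $F^{(0)}=F$ and $1/2\le dF^{(1)}/dF\le3/2$.
\end{itemize}
\end{theorem}

In this range, no such treatment effect has a uniformly root-$n$ consistent estimator once $(k^3\log p+k^2\log^2p)/n\to\infty$. We close with the three examples of Wu and Chen (2025).

\begin{Exa}[Average Treatment Effect]\label{ExATE}
For outcomes in a fixed interval $[y_-,y_+]$, the mean is $T(F)=y_+-\int_{y_-}^{y_+}F(y)\,dy$. Theorem~\ref{T2} applies, and $r_n$ is the minimax rate. For unbounded outcomes with a finite exponential moment, we still have $\sqrt n(\wh\vartheta-\vartheta)/\mathcal V_n^{1/2}\overset{d}{\to}\mathrm N(0,1)$ if $\mathcal E\to0$ in probability and $\omega_n\log^4n\to0$; see Appendix~\ref{AppD}.
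\end{Exa}

\begin{Exa}[Quantile Treatment Effect]
Let $T$ be the $q$th quantile, and let $F^{(a)}$ have derivative $c_a>0$ at $T(F^{(a)})$. Then (A2) holds, and $\nu_a$ is the mass $-1/c_a$ at that point (van der Vaart, 2000, Lemma 21.3). The minimax rate is $r_n$ over laws whose marginal densities are bounded below in a fixed neighbourhood of the quantiles.
\end{Exa}

\begin{Exa}[Distributional Treatment Effect]
For $T(F)=F(y)$, the measure $\nu_a$ is the unit mass at $y$. Parts (i) and (iii) of Theorem~\ref{T2} give confidence intervals. The minimax rate is $r_n$, both at one point and in the supremum norm.
\end{Exa}

\section{Summary}\label{S4}

Root-$n$ inference for smooth treatment effects does not require the confounders or their network to be recovered. The cost of the network is the geometric mean of its dimension $k^2$ and the selection entropy $k\log p$, and this cost cannot be avoided.

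These are results about what is statistically possible. The estimator differs from that of Wu and Chen (2025), and we make no claim about the logistic coefficients. It enumerates all pairs of models and uses a fixed but very large number of blocks, so it is not meant for routine use. Whether \eqref{threshold} can be reached in polynomial time is left open, as is the minimax rate for $k>p^{1/3}$.

\section*{References}
{\small
\refmark Belloni, A., Chernozhukov, V., Fern\'andez-Val, I. and Hansen, C. (2017). Program evaluation and causal inference with high-dimensional data. \textit{Econometrica}, 85, 233--298.
\refmark Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \textit{Annals of Statistics}, 32, 552--576.
\refmark Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \textit{Mathematical Research Letters}, 8, 233--248.
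\refmark Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\refmark Edwards, R. G. and Sokal, A. D. (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \textit{Physical Review D}, 38, 2009--2012.
\refmark Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \textit{Econometrica}, 75, 259--276.
\refmark G\"otze, F., Sambale, H. and Sinulis, A. (2019). Higher order concentration for functions of weakly dependent random variables. \textit{Electronic Journal of Probability}, 24. arXiv:1801.06348.
\refmark Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\refmark Gupta, V., Jung, C., Noarov, G., Pai, M. M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. In \textit{Innovations in Theoretical Computer Science}.
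\refmark Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica}, 66, 315--331.
\refmark Hansen, C., Kozbur, D. and Misra, S. (2017). Targeted undersmoothing. arXiv:1706.07328.
\refmark H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. In \textit{International Conference on Machine Learning}.
\refmark Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \textit{Information and Inference}, 9, 423--453.
\refmark Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \textit{Proceedings of the National Academy of Sciences}, 119.
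\refmark Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\refmark Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv preprint.
\refmark Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\refmark Liu, L., Wang, X. and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.
\refmark O'Donnell, R. (2014). \textit{Analysis of Boolean Functions}. Cambridge University Press.
\refmark Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.
\refmark Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
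\refmark Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{Journal of the American Statistical Association}, 89, 846--866.
\refmark Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \textit{Electronic Journal of Statistics}, 3, 1305--1321.
\refmark Stone, C. J. (1977). Consistent nonparametric regression. \textit{Annals of Statistics}, 5, 595--620.
\refmark Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.
\refmark van der Vaart, A. W. (2000). \textit{Asymptotic Statistics}. Cambridge University Press.
\refmark van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\refmark van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. \textit{Electronic Journal of Statistics}, 5, 192--203.
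\refmark Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \textit{Annals of Statistics}, 52. arXiv:2011.08661.
\refmark Wu, K.-H. and Chen, L.-P. (2025). A unified approach for estimating various treatment effects in causal inference. arXiv:2503.22616.
\refmark Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Annals of Statistics}, 13, 768--774.
\par}

\clearpage
\begin{center}{\LARGE\bf Supporting Information}\end{center}
\appendix
\numberwithin{equation}{section}

\section{Regularity Conditions}\label{AppA}

Theorem~\ref{T2} uses three conditions.
\begin{itemize}
\item[(A1)] $F^{(1)}$ and $F^{(0)}$ are continuous and do not depend on $n$.
\item[(A2)] At $F=F^{(a)}$ there is a finite signed measure $\nu=\nu_a$ such that
\[
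\{T(F+t_nh_n)-T(F)\}/t_n\to\int h\,d\nu
\]
whenever $t_n\downarrow0$, each $F+t_nh_n$ is a CDF, and $h_n$ converges uniformly to a continuous $h$ that vanishes at $\pm\infty$.
\item[(A3)] $\liminf_n\mathcal V_n>0$.
\end{itemize}
By the Riesz representation, (A2) is Hadamard differentiability in the supremum norm, tangentially to $C_0(\mathbb R)$. The influence curve is $\phi_F(z)=\int\{I(z\le y)-F(y)\}\nu(dy)$.

In the proof of Theorem~\ref{T1} and its lemmas, $c$ and $C$ depend only on $(B,\kappa,\varepsilon)$, and $n$ is large in terms of these. By \eqref{tune}, $N\ge\log n$ and $\rho\le N^{-\varepsilon/2}$, so $\rho$ is as small as needed and $N_0\ge cN$. With $\zeta=\rho^{1/5}$, the choice of $K$ gives
\begin{equation}\label{scales}
\zeta^K\le N^{-1/2}\le b\le\rho\le\zeta,\qquad\rho^{K+1}\le\rho b .
\end{equation}
An event is \emph{likely} if its probability is at least $1-Ce^{-3L}$. Any $CM^2n$ likely events hold together with probability at least $1-C/n$. A pair is \emph{correct} if it contains $j_*$.

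We identify functions that agree almost surely. This is harmless, because almost surely the null elements of all the spaces $H_{jl}$ vanish at every sample point. All choices in Section~\ref{S3} are made measurably. If a required object does not exist, the estimates are set to a fixed CDF. Lemma~\ref{initial} shows that this has probability at most $C/n$.

We use three standard inequalities for the empirical measure $\mathbb P_m$ of $m$ observations.
\begin{itemize}
\item[(F1)] (Bernstein.) With probability at least $1-2e^{-t}$, $|(\mathbb P_m-P)g|$ is at most $C(\|g\|_2\sqrt{t/m}+\|g\|_\infty t/m)$. If $\|g\|_q\le sq$ for all $q\ge2$, the bound $Cs(\sqrt{t/m}+t/m)$ holds with the same probability.
\item[(F2)] Let a class of functions be bounded by a constant and have uniform $L^2$ covering numbers at most $(C/\delta)^{CD}$. Then $\sup_g|(\mathbb P_m-P)g|\le C\sqrt{(D+t)/m}$ with probability at least $1-e^{-t}$. This is Theorem 2.14.1 of van der Vaart and Wellner (1996) combined with the bounded differences inequality.
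\item[(F3)] If moreover $D=1$ and $Pg^2\le s^2\le1$ throughout the class, then
\[
E\sup_g\sqrt m\,|(\mathbb P_m-P)g|\le C\big\{s\sqrt{\log(e/s)}+\log(e/s)/\sqrt m\big\}
\]
(van der Vaart and Wellner, 2011, Theorem 2.1).
\end{itemize}

\section{Some Lemmas}

The first lemma gives examples of (C3) and is not used in the proofs of the theorems.

\begin{lemma}[Graphical Models]\label{design}
In the network model, (C3) holds in each of the following cases.
\begin{itemize}
\item[(a)] $\X\in\{-1,1\}^p$ has mass function proportional to $\exp(\sum_r\beta_rx_r+\sum_{r<s}\theta_{rs}x_rx_s)$, where $\theta$ is symmetric, $\max_r|\beta_r|\le\bar\beta$ and $\max_r\sum_{s\ne r}|\theta_{rs}|\le\bar\theta<1$. Here $\kappa$ depends only on $(\bar\beta,\bar\theta)$.
\item[(b)] The law of $\X$ has density at most $\Lambda$ relative to a Gaussian law $\Gamma$. Here $\kappa$ depends only on $\Lambda$.
\end{itemize}
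\end{lemma}

\begin{proof}
(a) Let $h$ be multilinear of degree at most two, with partial derivatives $\partial_rh$. Under the stated conditions, Proposition 1.1 of G\"otze et al.\ (2019) gives the first inequality in
\begin{equation}\label{gss}
\|h\|_q^2\le\|h\|_2^2+Cq\Big\|\sum_r(\partial_rh)^2\Big\|_{q/2}\le\|h\|_2^2+Cq\sum_r\|\partial_rh\|_q^2 .
\end{equation}
Next use the coupling of Edwards and Sokal (1988). Given $\X$, open each edge $\{r,s\}$ independently with probability $1-\exp(-|\theta_{rs}|-\theta_{rs}X_rX_s)$. Given $\X$, each vertex is isolated with probability at least $e^{-2}$. A closed edge contributes the constant factor $e^{-|\theta_{rs}|}$ to the joint law. Hence, given the edges and the spins at non-isolated vertices, the isolated spins are independent with variances bounded below.

For a multilinear polynomial of degree at most two in independent variables, the orthogonal expansion gives $\sum_r\Var(X_r)E(\partial_rh)^2\le2\Var(h)$. Applying this conditionally and averaging, we get
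\begin{equation}\label{reverse}
\sum_r\|\partial_rh\|_2^2\le e^2\sum_rE\big[I(r\text{ isolated})(\partial_rh)^2\big]\le C\|h\|_2^2 .
\end{equation}
The derivatives of $\partial_rh$ are constants, so \eqref{gss} and \eqref{reverse} applied to $\partial_rh$ give $\|\partial_rh\|_q^2\le Cq\|\partial_rh\|_2^2$. Applied to $h$, they then give $\|h\|_q^2\le Cq^2\|h\|_2^2$.

(b) Let $h$ be quadratic with $\|h\|_{L^2(\Gamma)}=1$. Gaussian hypercontractivity gives $\|h\|_q\le\Lambda^{1/q}(q-1)$. The inequality $\Gamma(|h|\le t)\le C\sqrt t$ of Carbery and Wright (2001) gives $\|h\|_2\ge c\Lambda^{-2}$.
\end{proof}

\begin{lemma}[Initial Estimates]\label{initial}
With probability at least $1-C/n$, the first block has the following properties.
\begin{itemize}
\item[(a)] For every correct pair, $\|v_*\|_2\le C\rho$.
\item[(b)] For every pair, $\wh J$ exists and $J/(1+\zeta)\le\wh J\le(1+\zeta)J$ as quadratic forms.
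\item[(c)] Each component of $\mathbb R\setminus\{y_1,\dots,y_{R+1}\}$ has $F$-mass at most $Cb^2$. In particular, $|F(y)-F([y])|\le Cb^2$ for all $y$.
\end{itemize}
\end{lemma}

\begin{proof}
The space $H$ has dimension at most $2d$. By the Vapnik--Chervonenkis bounds (van der Vaart and Wellner, 1996, Section 2.6), the classes $\{(A-\expit f)I(h>0)\}$ and $\{(1-A)I(h^2>s)\}$ satisfy (F2) with $D=d$. We may thus assume that $|\mathbb P_1-P|\le C\rho$ on both classes, for all pairs.

(a) The criterion \eqref{pilot} is at most $C\rho$ at $f_*$, and hence at $\wt f$. Taking $h=\pm v_*$ gives $\|\pi-\expit\wt f\|_1\le C\rho$. Since $|f_*|\le B$, we have $|\pi-\expit\wt f|\ge c\min(|v_*|,1)$. By (C3) and the Paley--Zygmund inequality, $P(|v_*|\ge\|v_*\|_2/2)\ge c$. Therefore $\min(\|v_*\|_2/2,1)\le C\rho$, which proves (a).

(b) Let $\|h\|_2=1$. Then $J(h,h)\ge c$ and $P(h^2>s)\le C/s^2$. As $C\rho\le\rho^{1/2}$,
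\[
0\le J(h,h)-Q(h)\le\int_0^\infty\min(2\rho^{1/2},C/s^2)\,ds\le C\rho^{1/4}.
\]
Since $Q$ is homogeneous of degree two, $J$ itself satisfies \eqref{gram}. Any two forms that satisfy \eqref{gram} agree within a factor $1+\zeta$.

(c) Write $Y^{(1)}=F^{-1}(S)$, with $S$ uniform and independent of $A$ given $\X$. An interval of $F$-mass greater than $2\delta$ has a preimage that contains one of at most $1/\delta$ fixed cells of length $\delta$. The treated units miss a given cell with probability at most $e^{-cN_0\delta}$. Take $\delta=CL/N$.
\end{proof}

From now on we condition on a first block with these properties. For a correct pair, call a random $v\in H$ \emph{$s$-accurate} if
\begin{itemize}
\item the event $\|v-v_*\|_2\le C\rho$ is likely, and
\item for each fixed linear functional $\ell$ on $(H,\|\cdot\|_2)$, the event $|\ell(v-v_*)|\le Cs\|\ell\|$ is likely.
\end{itemize}
The constants are uniform in $\ell$ and in the pair. They may grow from one level to the next, but there are only $K$ levels.

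\begin{lemma}[Products of Independent Estimates]\label{product}
Let $v_1,\dots,v_K$ be independent and $s$-accurate. Put $U=U[v_1,\dots,v_K]$ and $D=U-u_*+u_*(v_1-v_*)$. Then the event $\|U-u_*\|_2+\|D\|_2\le C\rho$ is likely. For each fixed $g$ with $\|g\|_2\le1$, the event $|P[gD]|\le C\rho(s+b)$ is likely.
\end{lemma}

\begin{proof}
Let $U^\circ$ be \eqref{taylor} before truncation. All exponents $q$ below are bounded in terms of $K$. By (C3) and Lemma~\ref{initial}(a), $\|v_*\|_q\le C\rho$ and $\|e^{|v_*|}\|_q\le2$. As $e^{-\wt f}=u_*e^{v_*}$, it follows that $\|e^{-\wt f}\|_q\le C$ and $\|e^{-\wt f}-u_*\|_q\le C\rho$.

On the likely event that all $\|v_i\|_2\le C\rho$, H\"older's inequality and (C3) give $\|U^\circ-u_*\|_q\le C\rho$. Truncation can only reduce the distance to $u_*$, which proves the first claim. Since $u_*\in[e^{-B},e^B]$, truncation acts only where $|U^\circ-u_*|\ge e^{-B}$. Thus $|U-U^\circ|\le e^{BK}|U^\circ-u_*|^{K+1}$, and $\|U-U^\circ\|_2\le C\rho^{K+1}$.

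Telescoping $v_1\cdots v_m-v_*^m$ gives the identity
\begin{align*}
D={}&-(e^{-\wt f}-u_*)(v_1-v_*)+\sum_{m=2}^K\frac{(-1)^m}{m!}\sum_{i=1}^me^{-\wt f}\,v_1\cdots v_{i-1}\,(v_i-v_*)\,v_*^{m-i}\\
&+e^{-\wt f}\Big\{\sum_{m=0}^K\frac{(-v_*)^m}{m!}-e^{-v_*}\Big\}+(U-U^\circ).
\end{align*}
The expression in braces is at most $e^{|v_*|}|v_*|^{K+1}$ in absolute value. So the second line has $L^2$ norm at most $C\rho^{K+1}\le C\rho b$.

Multiply any term of the first line by $g$ and integrate. The result is $\ell(v_i-v_*)$ for some $i$, where $\ell$ depends only on $g$, the first block and $v_1,\dots,v_{i-1}$. H\"older's inequality and (C3) give $\|\ell\|\le C\rho$ whenever these earlier estimates have norm at most $C\rho$. Condition on them. Since $v_i$ is independent of them, $|\ell(v_i-v_*)|\le C\rho s$ is likely. There are at most $K^2$ terms.
\end{proof}

\begin{lemma}[Accuracy in Each Direction]\label{levels}
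For a correct pair, every estimate of level $K$ is $b$-accurate.
\end{lemma}

\begin{proof}
The zero function is $\rho$-accurate. By \eqref{scales}, it suffices to show that if $v_1,\dots,v_K$ in \eqref{newton} are $s$-accurate, then $v=v_1+z$ is $(\zeta s+b)$-accurate.

Give $H$ the inner product $J$, whose norm is equivalent to $\|\cdot\|_2$ by (C2). Define the operator $G$ by $\wh J(h',Gh)=J(h',h)$. Lemma~\ref{initial}(b) gives $\|G-\mathrm{Id}\|\le\zeta$. Since $\pi u_*=1-\pi$,
\[
P[\{AU-(1-A)\}h]=P[\pi(U-u_*)h]=-J(v_1-v_*,h)+P[\pi hD].
\]
Put $Z(h)=(\mathbb P'-P)[\{AU-(1-A)\}h]$. Equation \eqref{newton} at $Gh$ yields
\begin{equation}\label{step}
J(v-v_*,h)=J(v_1-v_*,h-Gh)+P[\pi(Gh)D]+Z(Gh).
\end{equation}
Fix $h$ with $J(h,h)=1$. The three terms are likely to be at most $C\zeta s$, $C\rho(s+b)$ and $Cb$ in absolute value. These bounds follow from the accuracy of $v_1$, from Lemma~\ref{product}, and from (F1), respectively. For the last one we condition on $v_1,\dots,v_K$ and use (C3) and the boundedness of $U$. Every linear functional is a multiple of some $J(\cdot,h)$, so this proves the directional bound.

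For the norm, apply (F1) with $t=3L+2d\log5$ on a $1/2$-net of the unit sphere. It shows that $\sup_{J(h,h)=1}|Z(h)|\le C\rho$ is likely. By the Cauchy--Schwarz inequality, the other two terms of \eqref{step} are at most $C(\|v_1-v_*\|_2+\|D\|_2)$, uniformly in $h$. Hence $\|v-v_*\|_2\le C\rho$ is likely.
\end{proof}

\begin{lemma}[Adjusted Outcome Estimate]\label{outcome}
On a likely event determined by the second block, the following hold.
\begin{itemize}
\item[(a)] $|P[(1-\pi)h(\mu_z-\wh\mu_z)]|\le C\lambda\|h\|_2$ for all $z\in\mathcal G$, all correct pairs and all $h\in H$.
\item[(b)] $\sup_y\|\wh\mu_y-\mu_y\|_2^2\le C(\mathcal E+\rho/\lambda)$.
\item[(c)] $\|\wh\varphi_y-\wh\varphi_{y'}\|_2^2\le C\{F(y)-F(y')+\lambda\}$ for $-\infty\le y'\le y\le\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
At $z=\pm\infty$ we have $\wh\mu_z=\mu_z$, so consider the finite grid points. The conditional mean of $\xi_i(w,r)$ given the past is
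\[
\bar\xi_i(w,r)=P\big[\pi\{w(\mu_{y_r}-m_r^i)+\lambda(m_r^i-\wt\mu_{y_r})^2\}\big].
\]
For each $\boldsymbol x$, the vector $(\mu_{y_r}(\boldsymbol x))_{r\le R}$ is feasible in \eqref{online}. Comparing it with the minimizer and integrating against $\pi\,dP$ gives
\begin{equation}\label{compare}
\sum_{w,r}\alpha_i(w,r)\bar\xi_i(w,r)\le\lambda\mathcal E .
\end{equation}
By Lemma~\ref{initial}(b) and (C3), $\|w\|_q\le Cq$ for all $w\in\mathcal W$ and $q\ge2$. Also $|\xi_i|\le|w(\X_i)|+1$. Expanding the exponential, conditionally on the past,
\begin{equation}\label{mgf}
Ee^{\rho\xi_i}\le1+\rho\bar\xi_i+C\rho^2,\qquad Ee^{\rho(\bar\xi_i-\xi_i)}\le e^{C\rho^2}.
\end{equation}
Let $W_i=\sum_{w,r}\exp\{\rho\sum_{i'\le i}\xi_{i'}(w,r)\}$. Then $\log W_0\le\log(2M^25^{2d}n)\le CN_0\rho^2$. Since $W_i/W_{i-1}=\sum_{w,r}\alpha_ie^{\rho\xi_i}$, \eqref{compare} and \eqref{mgf} give $EW_{N_0}\le W_0\exp\{N_0(\rho\lambda\mathcal E+C\rho^2)\}$. By Markov's inequality, the first of the events
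\[
\max_{w,r}\frac1{N_0}\sum_i\xi_i(w,r)\le\lambda\mathcal E+C\rho,\qquad
\max_{w,r}\frac1{N_0}\sum_i\{\bar\xi_i(w,r)-\xi_i(w,r)\}\le C\rho
\]
is likely. So is the second, by the second bound in \eqref{mgf} and a union bound. Add the two inequalities, use convexity of the square, and recall that $\mathcal W=-\mathcal W$. For all $w$ and $r$ we obtain
\begin{equation}\label{multi}
\big|P[\pi w(\mu_{y_r}-\wh\mu_{y_r})]\big|+\lambda P[\pi(\wh\mu_{y_r}-\wt\mu_{y_r})^2]\le\lambda\mathcal E+C\rho\le C\lambda .
\end{equation}

(a) Put $\wt u=U[0,\dots,0]$. Passing from the net to the sphere in \eqref{multi} gives $|P[\pi\wt uh(\mu_z-\wh\mu_z)]|\le C\lambda\|h\|_2$. For a correct pair, $\|\wt u-u_*\|_2\le\|e^{-\wt f}-u_*\|_2\le C\rho$, so $\wt u$ may be replaced by $u_*$.

(b) On the grid, this follows from \eqref{multi} and the triangle inequality. Off the grid, use $\|\mu_y-\mu_{[y]}\|_2^2\le|F(y)-F([y])|\le Cb^2$.

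(c) Part (a) with $h=1$, monotonicity of $\wh\mu_y$ and Lemma~\ref{initial}(c) give
\[
P(\wh\mu_y-\wh\mu_{y'})\le CP[(1-\pi)(\wh\mu_y-\wh\mu_{y'})]\le C\{F(y)-F(y')+\lambda\}.
\]
Now $|\wh\varphi_y-\wh\varphi_{y'}|$ is at most a constant times the sum of $\wh\mu_y-\wh\mu_{y'}$, $AI(y'<Y\le y)$ and $F(y)-F(y')$. Each lies in $[0,1]$, so its second moment is at most its mean.
\end{proof}

\section{Proof of Theorem \ref{T1}}

By symmetry, take $a=1$. Condition on the first two blocks, on the events of Lemmas~\ref{initial} and~\ref{outcome}. Put $\Phi(y)=F(y)+\Pn\wh\varphi_y$. This function does not depend on the pair.

\Part{1}{Correct Pairs}
Fix a correct pair and $z\in\mathcal G$. Since $1/\pi=1+u_*$,
\begin{equation}\label{diff}
\wh F_{jl}(z)-\Phi(z)=\Pn\big[A(\wh u_{jl}-u_*)\{I(Y\le z)-\wh\mu_z\}\big].
\end{equation}
Let $g=\pi(\mu_z-\wh\mu_z)$, which is fixed by the conditioning. Let $v_1,\dots,v_K$ be the estimates of level $K$ that define $\wh u_{jl}$. They do not use the second block, so they are still independent and $b$-accurate. Given the training sample, the mean of \eqref{diff} is
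\[
P[g(\wh u_{jl}-u_*)]=P[gD]-P[gu_*(v_1-v_*)].
\]
By Lemma~\ref{product}, it is likely that $|P[gD]|\le C\rho b$. By Lemma~\ref{outcome}(a), the functional $h\mapsto P[gu_*h]$ has norm at most $C\lambda$. So the second term is likely to be at most $C\lambda b$ in absolute value.

The summands in \eqref{diff} are bounded, and by Lemma~\ref{product} their second moment is likely to be at most $C\rho^2$. By (F1), their average is likely to be within $C(\rho\sqrt{L/n}+L/n)\le C\rho b$ of its mean. A union bound over $M$ correct pairs and at most $n$ grid points gives, with probability at least $1-C/n$,
\begin{equation}\label{allcorrect}
\max_l\max_{z\in\mathcal G}|\wh F_{j_*l}(z)-\Phi(z)|\le C\lambda b .
\end{equation}

\Part{2}{The Unknown Model}
Since $\wh F_{jl}=\wh F_{lj}$,
\[
\min_j\wh F_{jj_*}(z)\le\min_j\max_l\wh F_{jl}(z)\le\max_l\wh F_{j_*l}(z),
\]
and both outer terms are covered by \eqref{allcorrect}. Hence $|\check F-\Phi|\le C\lambda b$ on $\mathcal G$, whatever the values for the other pairs.

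\Part{3}{Passing to a CDF}
Let $z'\le z$ lie in $\mathcal G$, and put $\delta=F(z)-F(z')$. By Lemma~\ref{outcome}(c) and (F1) with $t=3\log n$, with probability at least $1-C/n$ all such $z,z'$ satisfy
\[
|\Pn(\wh\varphi_z-\wh\varphi_{z'})|\le C\sqrt{(\delta+\lambda)\log n/n}+C\log n/n\le\delta+C\sqrt{\lambda\log n/n}.
\]
The last step uses $\log n/n\le\lambda$. Thus $\Phi(z')\le\Phi(z)+C\sqrt{\lambda\log n/n}$ whenever $z'\le z$. Since $\Phi(\infty)=1$, also $\Phi\le1+C\sqrt{\lambda\log n/n}$ on $\mathcal G$. Taking the running maximum of $\check F$ and truncating at $1$ therefore gives \eqref{expansion} on $\mathcal G$.

For general $y$, we have $\wh F(y)=\wh F([y])$ and
\[
\Phi(y)-\Phi([y])=\Pn\big[(A/\pi)\{I(Y\le y)-I(Y\le[y])\}\big].
\]
Its absolute value is at most $C\Pn[AI(Y\in\mathcal I)]$ for one of the at most $n$ intervals $\mathcal I$ in Lemma~\ref{initial}(c). By (F1), all these quantities are at most $Cb^2\le C\lambda b$ with probability at least $1-C/n$. This proves \eqref{expansion}.

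\Part{4}{The Risk Bound}
The families $\{\wh\mu_y\}$ and $\{I(Y\le y)\}$ are totally ordered, so their subgraphs have Vapnik--Chervonenkis dimension at most one. Given the training sample, $\{\wh\varphi_y\}$ therefore satisfies (F2) with $D=1$, and $E\sup_y|\Pn\wh\varphi_y|\le C/\sqrt n$. For $N=\lfloor n/2\rfloor$ and $\lambda=\rho$, we have $\lambda b\le C\sqrt{(d+L)L}/n$ and $\lambda\log n\le C$. The exceptional event contributes at most $C/n$ to the risk, because $|\wh F-F|\le1$. This proves \eqref{risk}.\hfill$\square$

\section{Proof of Theorem \ref{T2}}\label{AppD}

\Part{1}{Expansion of the Functional}
For large $n$ we have $n/(2\log n)\le N=o(n)$, so $d+L\le N^{1-\varepsilon}$. Also $\lambda\le2N^{-\varepsilon/2}\log n$, which tends to zero at a polynomial rate. Hence \eqref{tune} holds. Moreover,
\[
\sqrt n\,\lambda b=(n/N)^2\omega_n^{1/2}\le C\omega_n^{1/4}\to0,\qquad\rho/\lambda=N/n\to0 .
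\]
Theorem~\ref{T1} gives $\sqrt n(\wh F^{(a)}-F^{(a)})=\sqrt n\,\Pn\wh\varphi^{(a)}+o_P(1)$, uniformly in $y$.

Apply (F3), given the training sample, to the increments of $\wh\varphi^{(a)}$. By Lemma~\ref{outcome}(c), the process is asymptotically equicontinuous on $[-\infty,\infty]$ for the semimetric $|F^{(a)}(y)-F^{(a)}(y')|$. It vanishes at $\pm\infty$. By (A1), every subsequence thus has a further subsequence that converges weakly to a limit in $C_0(\mathbb R)$. The derivative $h\mapsto\int h\,d\nu_a$ is continuous on all bounded Borel functions. The delta method (van der Vaart, 2000, Theorem 20.8), applied along these subsequences, gives
\begin{equation}\label{linear}
\wh\vartheta-\vartheta=\Pn\wh\psi+o_P(n^{-1/2}).
\end{equation}

In the network model, \eqref{dL} gives
\begin{equation}\label{netbound}
(d+L)L\le C(k^3\log p+k^2\log^2p+k^2\log n+\log^2n).
\end{equation}
Under \eqref{threshold}, $k=O(n^{1/3})$ and $d+L=O(n^{2/3})$. So $\omega_n\to0$, and $\varepsilon=1/8$ is admissible for large $n$.

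\Part{2}{Normality and Efficiency}
Put $\delta_a=\int(\mu_y^{(a)}-\wh\mu_y^{(a)})\,\nu_a(dy)$. Direct subtraction gives
\[
\wh\psi-\psi=(A-\pi)\{\delta_1/\pi+\delta_0/(1-\pi)\}.
\]
The function $\psi$ is the sum of a function of $\X$ and a term with mean zero given $(A,\X)$. It is therefore orthogonal to this difference, and
\[
\sigma_n^2=\mathcal V_n+P\big[\pi(1-\pi)\{\delta_1/\pi+\delta_0/(1-\pi)\}^2\big].
\]
Given the training sample, $\wh\psi$ is centred and bounded by a constant. Its variance is bounded below by (A3). The Berry--Esseen theorem, \eqref{linear} and $(n-N)/n\to1$ prove (i). If $\mathcal E\to0$, Lemma~\ref{outcome}(b) gives $\|\wh\psi-\psi\|_2=o_P(1)$, and (ii) follows from Chebyshev's inequality.

\Part{3}{Covariance Estimation}
Let $\wh\pi_j$ be $\expit$ of $\wt f_{jj}$ truncated to $[-B,B]$. Choose $\wh\pi$ among these $M$ functions to minimize the average of $(A-\wh\pi_j)^2$ over the second block. Hoeffding's inequality and Lemma~\ref{initial}(a) give $\|\wh\pi-\pi\|_2^2\le C(\rho^2+b)$ with probability tending to one.

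Replace $\pi$ by $\wh\pi$ in $\wh\varphi_y^{(a)}$ and take sample covariances under $\Pn$. The constants $F^{(a)}(y)$ cancel, so these are statistics. The replacement changes each function by at most $C\|\wh\pi-\pi\|_2$ in $L^2$. The functions and their pairwise products satisfy (F2) with $D=1$. This proves (iii).\hfill$\square$

\Part{4}{Unbounded Outcomes in Example \ref{ExATE}}
Here (A2) is dropped and $\nu_a$ is minus Lebesgue measure. Fix an arm and put $s(y)=\min\{F(y),1-F(y)\}^{1/2}$. Let $\mathcal I=[-C\log n,C\log n]$ with $C$ large. Then $\int_{\mathcal I^c}s(y)\,dy=O(1/n)$, and all outcomes lie in $\mathcal I$ with probability tending to one. Since $\omega_n^{1/4}\log n\to0$ and $\lambda\log^3n\to0$, integrating \eqref{expansion} gives
\[
\int y\,d(\wh F-F)(y)=-\Pn\int_{\mathcal I}\wh\varphi_y\,dy+o_P(n^{-1/2}).
\]
We have $\|\varphi_y\|_2\le Cs(y)$. By Lemma~\ref{outcome}(b) and (c), $\|\wh\varphi_y-\varphi_y\|_2$ is uniformly $o_P(1)$ and is at most $Cs(y)+C\sqrt\lambda$. Dominated convergence gives $\|\int_{\mathcal I}\wh\varphi_y\,dy-\int_{\mathbb R}\varphi_y\,dy\|_2=o_P(1)$. Hence $\wh\vartheta-\vartheta=\Pn\psi+o_P(n^{-1/2})$. The third moment of $\psi$ is bounded uniformly in $n$, so Lyapunov's theorem applies.\hfill$\square$

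\section{Proof of Theorem \ref{T3}}

\Part{1}{The Upper Bound}
By \eqref{dL}, $d+L\le\lfloor n/2\rfloor^{1-\varepsilon/2}$ for large $n$. Insert \eqref{netbound} in \eqref{risk}. Since $k^2\log n+\log^2n=o(n)$, this proves (i).

\Part{2}{A Family of Networks}
For (ii) we perturb the treatment and the outcome together, following Robins et al.\ (2009). We then use a second moment calculation of the kind familiar from the detection of group-sparse signals (e.g., Kotekal and Gao, 2023). Put $s=\lfloor k/2\rfloor$ and $\ell=\log p$, and define $\eta,\delta>0$ by
\[
n\eta^2=\tfrac1{12}\max\big\{\sqrt{\ell/s},\ \ell/s\big\},\qquad
\delta^2=s^2\eta^2=\frac{\max\{s^{3/2}\sqrt\ell,\ s\ell\}}{12n}\le n^{-\varepsilon}.
\]
Thus $r_n\asymp n^{-1/2}+\delta^2$.

Take $2s$ disjoint groups of covariates, each of size $\lfloor p/(2s)\rfloor\ge p/(2k)$. Draw one index uniformly from each group, and call them $I_1,\dots,I_{2s}$. With independent uniform signs $\sigma_{ij}$, put
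\[
f(\boldsymbol x)=\eta\sum_{i,j=1}^s\sigma_{ij}\,x_{I_i}x_{I_{s+j}} .
\]
Let $E_0$ and the norms below refer to the uniform law on $\{-1,1\}^p$. Then $\|f\|_2=\delta$, and flipping $x_{I_1},\dots,x_{I_s}$ shows that $f$ is symmetrically distributed. Polynomials $g$ of degree at most two satisfy $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Taking a fixed $q>2/\varepsilon$ gives
\begin{equation}\label{tail}
\beta=\max_fE_0I(|f|>1)\le(q\delta)^q=o(1/n).
\end{equation}

Let $h=\tanh(\bar f/2)$, where $\bar f$ is $f$ truncated to $[-1,1]$, so that $|h|<1/2$. Let $\chi=\phi_F/\sup|\phi_F|$, which has mean zero under $F$. Define a law $Q_f$ as follows. The vector $\X$ is uniform, and given $\X$ the variables $A,Y^{(0)},Y^{(1)}$ are independent, with
\[
A\sim\text{Bernoulli}\Big(\frac{1+h}2\Big),\qquad Y^{(0)}\sim F,\qquad Y^{(1)}\sim\Big(1+\frac h{1+h}\chi\Big)dF .
\]
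Let $P_f$ be $Q_f$ conditioned on $|f(\X)|\le1$, and let $P_0$ be the law with $f=0$.

Under $P_f$, the logit of the propensity score is $f$, so (C1) and (C2) hold. For $g$ of degree at most two,
\[
\|g\|_{L^q(P_f)}\le(1-\beta)^{-1/2}q\|g\|_2,\qquad
\|g\|_{L^2(P_f)}^2\ge\|g\|_2^2-\sqrt\beta\,\|g\|_4^2\ge(1-9\sqrt\beta)\|g\|_2^2 .
\]
So (C3) holds with $\kappa=2$, and $P_f,P_0\in\mathcal P$ for large $n$.

By the symmetry of $f$, the marginal law of $Y^{(1)}$ under $P_f$ is $(1-\gamma\chi)\,dF$, where
\[
\gamma=-P_f\Big[\frac h{1+h}\Big]=P_f\Big[\frac{h^2}{1-h^2}\Big]\asymp\delta^2 .
\]
The last step uses $E_0[f^2I(|f|>1)]\le\|f\|_4^4\le81\delta^4$. By (A2), as $\gamma\downarrow0$,
\begin{equation}\label{gap}
\vartheta(P_f)=-\gamma\int\chi\phi_F\,dF+o(\gamma),\qquad\text{while }\ \vartheta(P_0)=0 .
\end{equation}
Hence $|\vartheta(P_f)|\ge2c\delta^2$ for all $f$, with some $c>0$.

\Part{3}{The Second Moment}
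For the observed data, the likelihood ratio of $Q_f$ to $P_0$ is $1+h(\X)\{2A-1+A\chi(Y)\}$. Let $\bar Q$ be the mixture of $Q_f^n$ over $f$, and let $f'$ be an independent draw, with corresponding $h'$. With $c_0=1+\frac12\int\chi^2dF\le3/2$,
\begin{equation}\label{second}
\int\Big(\frac{d\bar Q}{dP_0^n}\Big)^2dP_0^n=E_{f,f'}(1+c_0E_0[hh'])^n\le E_{f,f'}\exp(nc_0E_0[hh']).
\end{equation}
Let $S$ be the set of indices shared by $f$ and $f'$. Its size is binomial, with $2s$ trials and success probability at most $2k/p$. At most $s|S|$ edges are shared, so
\[
\|E_0(f\mid\X_S)\|_2^2\le\eta^2s|S|=\delta^2|S|/s .
\]
Write $h=f/2+\varrho(f)$. The function $\varrho$ is odd and Lipschitz, with $|\varrho'(z)|\le z^2/2$ almost everywhere. Flipping one active coordinate changes $f$ by a quadratic polynomial of norm $2\delta/\sqrt s$. By H\"older's inequality and hypercontractivity, it changes $\varrho(f)$ by at most $C\delta^3/\sqrt s$ in $L^2$. Since $E_0\varrho(f)=0$, the Poincar\'e inequality on the cube and Jensen's inequality give
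\[
\|E_0\{\varrho(f)\mid\X_S\}\|_2^2\le C\delta^6|S|/s .
\]
The same bounds hold for $f'$. Given $\X_S$, the variables $f(\X)$ and $f'(\X)$ are independent. The Cauchy--Schwarz inequality therefore yields
\[
E_0[hh']\le\frac{\eta^2}4\sum_{\text{shared edges}}\sigma_{ij}\sigma'_{ij}+C\delta^4|S|/s .
\]
Averaging over the signs bounds \eqref{second} by
\[
E\exp\big[|S|\{s\log\cosh(n\eta^2)+Cn\delta^4/s\}\big].
\]
Since $\log\cosh x\le\min(x,x^2)$ for $x\ge0$, we have $s\log\cosh(n\eta^2)\le\ell/12$. Also $n\delta^4/s\le\ell\max(s^2,s\ell)/n\le\ell n^{-\varepsilon}$. For large $n$, \eqref{second} is thus at most
\[
Ep^{|S|/6}\le\big(1+2kp^{-5/6}\big)^{k}\le\exp(2k^2p^{-5/6})\le e^2,
\]
where the last step uses $k\le p^{1/3}$.

\Part{4}{Conclusion}
Let $\Omega=\{|\wt\vartheta|\ge c\delta^2\}$. If $P_0^n(\Omega)\ge1/100$, then $\wt\vartheta$ errs by at least $c\delta^2$ with that probability under $P_0$. Otherwise, the Cauchy--Schwarz inequality and Part 3 give $\bar Q(\Omega)\le e/10$. By \eqref{tail}, the total variation distance between $P_f^n$ and $Q_f^n$ is at most $n\beta=o(1)$. So some $f$ has $P_f^n(\Omega^c)\ge1/2$, and on $\Omega^c$ we have $|\wt\vartheta-\vartheta(P_f)|\ge c\delta^2$.

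For the term $n^{-1/2}$, compare $P_0$ with the law that differs from it only in having $Y^{(1)}\sim(1-\chi/\sqrt n)\,dF$. The likelihood ratio of the sample has second moment at most $(1+1/n)^n\le e$. As in \eqref{gap}, the two treatment effects differ by at least a constant times $n^{-1/2}$, and the same testing argument applies. The larger of the two lower bounds is of order $r_n$. All the laws used have $F^{(0)}=F$ and $1/2\le dF^{(1)}/dF\le3/2$ for large $n$, which proves (ii).\hfill$\square$

\end{document}
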